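# Compact Formulations with Continuous Auxiliary Variables: The Number of Constraints in the Maximum $k$-plex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard formulation of the maximum $k$-plex problem on $n$ vertices has $n$ binary variables and $n$ constraints. This paper asks how many constraints are needed if continuous variables may be added and bounds on single variables are not counted. For a graph with $k$-plex number $s$, we show that $2s+3$ constraints with coefficients of $O(s\log n)$ bits suffice. For every $s\ge 2k+1$, some such graph requires $2s-2$. For cliques, the worst case over $n$-vertex graphs is $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor+1$, and the upper bound is achieved by a polynomial-time construction with polynomially bounded coefficients. For $k\ge2$, with no limit on the number of continuous variables, the worst case lies between $(1-\frac{5}{2k+1})n-4k$ and $(1-\frac1{4k^3})n+2$.

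*keywords:* maximum $k$-plex problem; maximum clique problem; constraint aggregation; threshold dimension

## 1 Introduction

Tightly knit groups in a social network are rarely complete, and the $k$-plex of Seidman and Foster [1978] accounts for this by letting each member miss up to $k-1$ of the others. Balasundaram et al. [2006] formulated the search for a largest $k$-plex as a 0-1 program with one variable and one constraint per vertex. For $k=1$, they remarked that they knew of no more compact integer programming formulation of the maximum clique problem.

If no other variables are permitted, their formulation is essentially unbeatable in the worst case. By a theorem of Chvátal and Hammer [1977], the cliques of some graphs require $n-o(n)$ inequalities. Modelers, however, routinely introduce continuous variables, which require no branching. This raises a question that does not appear to have been studied. *With the same $n$ binary variables and any additional continuous ones, how few constraints describe the $k$-plexes of a graph?*

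We count the rows of the constraint matrix. Bounds on single variables are not rows, just as $0\le x_v\le1$ is not counted among the $n$ constraints above. This count is the order of a basis in the bounded-variable simplex method. Let $\mu_k(G)$ be the least number of rows, and let $\omega_k(G)$ be the size of a largest $k$-plex. We establish three results.

1. The number of rows is bounded in terms of the size of the group, however large the network. We have $\mu_k(G)\le2\omega_k(G)+3$, using $O(n^2)$ variables and coefficients of polynomial bit length. For every $k$ and every $s\ge2k+1$, there is a graph with $\omega_k(G)=s$ and $\mu_k(G)\ge2s-2$ (Theorems 1 and 2).

2. For cliques, half of the $n$ rows can always be saved, up to one row, and in general no more. With $\chi$ the chromatic number and $\nu$ the matching number,
$$\mu_1(G)\le\min\{\chi(G),\nu(\bar G)\}+1\le\lfloor n/2\rfloor+1,$$
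while some graphs require $\lfloor n/2\rfloor$ rows. These formulations have polynomial size and polynomially bounded coefficients (Theorem 7).

3. For large $k$, the original formulation is almost optimal in the worst case. For all $k\ge2$ and $n$, some graph requires at least $(1-\frac5{2k+1})n-4k$ rows. On the other hand, $(1-\frac1{4k^3})n+2$ rows always suffice if exponentially many continuous variables are allowed (Theorems 4 and 5).

The lower bounds hold for arbitrary real coefficients and any number of continuous variables. The results concern the size of formulations, and we make no claim about their LP bounds or running times in a solver.

**Organization.** Section 2 fixes the model and reviews related work. Section 3 bounds the number of rows in terms of the $k$-plex number, and Section 4 in terms of the number of vertices. Cliques are treated in Section 5, and Section 6 lists open problems.

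## 2 Definitions, Notations, and Background

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, where $n\ge2$ and $1\le k\le n$. Throughout, $H=\bar G$ is its complement and $N_H(v)$ is the set of $H$-neighbors of $v$. A set $S\subseteq V$ is a *$k$-plex* if every $v\in S$ has at most $k-1$ $H$-neighbors in $S$. We write $\mathbf 1_S$ for its incidence vector, $x(S)$ for $\sum_{v\in S}x_v$, and $e_i$ for a unit vector.

The *$k$-plex polytope* $P_k(G)$ is the convex hull of the incidence vectors of $k$-plexes. Subsets of $k$-plexes are $k$-plexes, so $0\le x'\le x\in P_k(G)$ implies $x'\in P_k(G)$.

**Definition 1** *A formulation with $m$ rows consists of $m$ linear equations or inequalities in $(x,y)\in\mathbb R^V\times\mathbb R^N$, together with bounds on the individual $y_j$. It is required that a vector $x\in\{0,1\}^V$ extends to a solution if and only if it is the incidence vector of a $k$-plex. The least such $m$ is denoted by $\mu_k(G)$.*

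The formulation of Balasundaram et al. [2006],
$$x(N_H(v))\le(k-1)x_v+|N_H(v)|(1-x_v)\qquad\forall v\in V,\tag{1}$$
gives $\mu_k(G)\le n$ and remains the standard one [Dupont-Bouillard et al., 2025]. For $k=1$, constraints of this type go back to Della Croce and Tadei [1994]; see also Letchford et al. [2020].

The closest earlier work concerns $k=1$ without auxiliary variables. Chvátal and Hammer [1977] identified the least number of inequalities as the *threshold dimension* of $H$. They showed that it is at most $n-\omega_1(G)$, with equality when $H$ is triangle-free. Its worst case is therefore $n-o(n)$, and was studied further by Erdős et al. [1987].

Hrubeš and Talebanfard [2021] allow continuous auxiliary variables for arbitrary subsets of the cube. They count all facets, including variable bounds, which is a different measure from ours.

Additional *integer* variables change the question, since a bounded integer program can be aggregated into one equation with large coefficients [Bradley, 1971]. With integer variables and small coefficients, Knop et al. [2018] compress bounded-occurrence satisfiability into $O(n/\log n)$ rows. Dvořák et al. [2017] use integer variables on the edges to encode multicolored cliques in a number of rows depending only on the number of colors.

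Our lower bounds rest on a geometric description of $\mu_k$.

**Definition 2** *A real matrix $A$ with columns indexed by $V$ is separating if $A\mathbf 1_Z\ne Ax$ whenever $Z$ is not a $k$-plex and $x\in P_k(G)$. The least rank of a separating matrix is denoted by $\rho_k(G)$.*

**Lemma 1** $\rho_k(G)\le\mu_k(G)\le\rho_k(G)+1$.

PROOF. Let $A$ consist of the $x$-columns of a formulation. By convexity, each $x\in P_k(G)$ extends to a solution $(x,y)$. If $A\mathbf 1_Z=Ax$, then $(\mathbf 1_Z,y)$ is also a solution, so $Z$ is a $k$-plex. Hence $A$ is separating.

Conversely, let $A$ be separating with $\rho_k(G)$ rows. Introduce a variable $y_S\ge0$ for each $k$-plex $S$. The rows $Ax=\sum_Sy_SA\mathbf 1_S$ and $\sum_Sy_S=1$ form a formulation. $\square$

We also use the neighborliness of the moment curve [Gale, 1963], in the form familiar from sparse recovery [Donoho and Tanner, 2005].

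**Lemma 2** *Let $W$ be a finite set of positive integers, and let $p,p'\in\mathbb R^W$, where $p\ge0$ and $p'$ has at most $s$ nonzero entries. If $\sum_vv^jp_v=\sum_vv^jp'_v$ for $j=0,\dots,2s$, then $p=p'$.*

PROOF. We have $\sum_vf(v)(p_v-p'_v)=0$ for every polynomial $f$ of degree at most $2s$. Let $S$ be the support of $p'$. Taking $f(v)=\prod_{u\in S}(v-u)^2$ shows that $p$ vanishes outside $S$. The Lagrange polynomials of $S$ then give $p=p'$ on $S$. $\square$

## 3 Bounds in Terms of the $k$-plex Number

This section presents a formulation with $2\omega_k(G)+3$ rows, followed by graphs on which at most five more rows can be saved.

### 3.1 Mixed Integer Programming Formulation

Let $\omega_k(G)\le s\le n$ and $M=ks-1$. For distinct $u,v\in V$, put $c_{uv}=1$ if $uv\in E$ and $c_{uv}=s$ otherwise. Introduce continuous variables $y_{uv}\in[0,1]$ for all unordered pairs, $w_v\in[0,M]$ for $v\in V$, and $t_1,\dots,t_s\in[0,1]$. The rows are
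$$\sum_{v\in V}v^j\Big(w_v+\sum_{u\ne v}c_{uv}y_{uv}-Mx_v\Big)=0\qquad j=0,\dots,2s,\tag{2}$$
$$\sum_{i=1}^st_i=\sum_{v\in V}x_v,\tag{3}$$
$$\sum_{u<v}y_{uv}\ge\sum_{i=1}^s(i-1)t_i.\tag{4}$$

**Theorem 1** *System (2)–(4) is a formulation, and its coefficients have $O(s\log n)$ bits. In particular, $\mu_k(G)\le2\omega_k(G)+3$.*

PROOF. Write $x=\mathbf 1_S$ and $p_v=w_v+\sum_{u\neq v}c_{uv}y_{uv}$.

Suppose $S$ is a $k$-plex. Let $y$ indicate the pairs inside $S$, and let $t$ indicate the first $|S|$ indices. For $v\in S$ we have
$$\sum_{u\ne v}c_{uv}y_{uv}\le s(k-1)+(s-1)=M.$$
Hence $w$ can be chosen so that $p=Mx$, and all rows hold.

Conversely, suppose the rows hold. By (3), $|S|\le s$. By (2) and Lemma 2, $p=Mx$, so $y_{uv}=0$ unless $u,v\in S$. By (3) and the bounds on $t$, the right side of (4) is at least $\binom{|S|}2$. Hence $y_{uv}=1$ for every pair inside $S$. A vertex $v\in S$ with $k$ non-neighbors in $S$ would have $p_v\ge ks>M$, so $S$ is a $k$-plex. $\square$

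The $k$-plex number need not be known in advance. If $G$ has degeneracy $d$, then $\omega_k(G)\le d+k$, and $d$ is found by repeatedly deleting a vertex of minimum degree. For instance, $2k+13$ rows suffice for every planar graph. Greedy coloring of the complement also gives $\omega_k(G)\le k\,\omega_1(G)$, so for fixed $k$ almost all graphs need only $O(\log n)$ rows.

### 3.2 Sharpness

Fix $k\ge1$ and $s\ge2k+1$. Put $m=2s-3$ and $L=(2m)^m+m+1$. Let $\mathcal F$ be the family of graphs $F$ on $\{1,\dots,L\}$ with $\omega_k(F)=s$. We first show that no single matrix with $m$ rows serves all of $\mathcal F$.

**Lemma 3** *Every $A\in\mathbb R^{m\times L}$ fails to be separating for some $F\in\mathcal F$.*

PROOF. Among the columns $a_1,\dots,a_L$, choose a basis $(a_b)_{b\in B}$ of their span that has maximum volume. By Cramer's rule, every column has coordinates in $[-1,1]$ in this basis. Divide $[-1,1]^B$ into at most $(2m)^m$ cubes of side $1/m$. Two distinct indices $u,u'\notin B$ fall in the same cube, so
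$$a_u-a_{u'}=\sum_{b\in B}\varepsilon_ba_b,\qquad|\varepsilon_b|\le1/m.$$
Exchanging $u$ and $u'$ if necessary, the set $B^-=\{b:\varepsilon_b<0\}$ has at most $\lfloor m/2\rfloor=s-2$ elements. Put $B^+=B\setminus B^-$.

Choose a set $Q$ of $s-1$ indices that contains $B^-\cup\{u'\}$ and avoids $B^+\cup\{u\}$. Choose $W\subseteq Q$ with $|W|=k-1$, and let $R$ consist of all indices outside $Q\cup\{u\}$. Define $F$ by making $Q$ a clique and joining each vertex of $R$ to all of $Q\setminus W$. There are no other edges, so $u$ is isolated.

For $b\in R$, the set $Q\cup\{b\}$ is a $k$-plex of size $s$. Every vertex outside $Q$ has degree at most $s-k$, so a $k$-plex containing such a vertex has size at most $s$. Hence $F\in\mathcal F$.

The vector $x=\mathbf 1_Q+\sum_{b\in B}\varepsilon_be_b$ satisfies
$$0\le x\le\Big(1-\sum_{b\in B^+}\varepsilon_b\Big)\mathbf 1_Q+\sum_{b\in B^+}\varepsilon_b\mathbf 1_{Q\cup\{b\}},$$
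so $x\in P_k(F)$. Moreover, $Ax=A\mathbf 1_Z$ for $Z=(Q\setminus\{u'\})\cup\{u\}$. But $u$ has $s-2\ge k$ non-neighbors in $Z$, so $Z$ is not a $k$-plex. $\square$

To defeat all matrices with one graph, we place random members of $\mathcal F$ on the edges of a hypergraph of large girth, a device of Nešetřil and Rödl [1978]. We combine it with the following sign-pattern bound [Warren, 1968, Alon, 1995]: $N$ real polynomials of degree at most $D$ in $p\le N$ variables take at most $(8eDN/p)^p$ sign patterns in $\{-,0,+\}^N$.

**Theorem 2** *For every $k\ge1$ and $s\ge2k+1$, there is a graph $G$ with $\omega_k(G)=s$ and $\mu_k(G)\ge2s-2$.*

PROOF. Let $n\to\infty$ with $k$ and $s$ fixed, and put $\theta=1/(s+1)$. Following Erdős and Hajnal [1966], select each $L$-subset of $V$ independently with probability $n^{1-L+\theta}$. The expected number of selected sets is $\Theta(n^{1+\theta})$. For $2\le\ell\le s+1$, the expected number of $2\ell$-cycles in the vertex–set incidence graph is $O(n^{\ell\theta})=O(n)$. Deleting one set from each such cycle shows that there is a family $\mathcal E$ of $\Omega(n^{1+\theta})$ sets whose incidence graph has no cycle of length at most $2(s+1)$. In particular, two members of $\mathcal E$ share at most one vertex, and $|\mathcal E|\le n^2$.

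Identify each $X\in\mathcal E$ with $\{1,\dots,L\}$ in increasing order, and place on it an independent, uniformly random $F_X\in\mathcal F$. Let $G$ be the union of these graphs. Then $G[X]=F_X$, so $\omega_k(G)\ge s$.

Suppose $S$ is a $k$-plex of size $s+1$. Then $G[S]$ has minimum degree at least $s+1-k\ge(s+1)/2$, so it has a Hamiltonian cycle by Dirac's theorem. Replace each edge of the cycle by the path through the member of $\mathcal E$ containing it. This gives a closed walk of length $2(s+1)$ in the incidence graph, so its edges form a tree. The walk passes through each vertex of $S$ only once, and in a tree it must then leave that vertex along the edge by which it entered. Thus all edges of the cycle lie in one $X$, contradicting $\omega_k(F_X)=s$. Hence $\omega_k(G)=s$ for every outcome.

For $A\in\mathbb R^{m\times n}$ and $X\in\mathcal E$, let $\mathcal B_A(X)$ be the set of $F\in\mathcal F$ for which the submatrix with columns $X$ is not separating. It is nonempty by Lemma 3. If $A$ is separating for $G$, then $F_X\notin\mathcal B_A(X)$ for all $X$. For a given function $\mathcal B_A$, this event has probability at most
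$$(1-1/|\mathcal F|)^{|\mathcal E|}=\exp(-\Omega(n^{1+\theta})).$$

By the Tarski–Seidenberg theorem, the separating $m\times L$ matrices of each $F\in\mathcal F$ form a semialgebraic set. Hence $\mathcal B_A(X)$ is determined by the signs of a fixed finite list of polynomials in the columns $X$. The whole function $\mathcal B_A$ is determined by the signs of $O(n^2)$ polynomials of bounded degree in $mn$ variables, so there are only $\exp(O(n\log n))$ such functions.

By the union bound, for large $n$ some outcome $G$ has no separating matrix with $m$ rows. Lemma 1 gives $\mu_k(G)\ge m+1=2s-2$. $\square$

## 4 Bounds in Terms of the Number of Vertices

Theorem 1 does not improve on (1) when a $k$-plex contains half of the vertices. This section studies the worst case over all graphs of order $n$.

### 4.1 Lower Bounds

**Theorem 3** *For all $1\le k\le n$, some graph on $n$ vertices has $\mu_k(G)\ge\lfloor(n-k+1)/2\rfloor$.*

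PROOF. Let $h=\lfloor(n-k+1)/2\rfloor$. Take disjoint sets $U=\{u_1,\dots,u_h\}$, $\{v_1,\dots,v_h\}$ and $W$, with $|W|=k-1$. In $H$, join each $v_i$ to $u_i$ and to all of $W$, and add no other edges.

If $A$ has rank less than $h$, its kernel contains a nonzero vector $d$ supported on $U$. Scale it so that $\|d\|_\infty=1$ and $d_{u_i}=-1$ for some $i$. The set
$$Z=\{u\in U:d_u<0\}\cup\{v_i\}\cup W$$
is not a $k$-plex, since $v_i$ has $k$ $H$-neighbors in it. However, $\mathbf 1_Z+d$ lies in $[0,1]^V$ and is supported on the $k$-plex $(U\setminus\{u_i\})\cup\{v_i\}\cup W$. It therefore belongs to $P_k(G)$, and $A$ is not separating. $\square$

This construction spends one extra vertex on each vertex of $U$. For large $k$ the extra vertices can be shared, provided that every chosen vertex is already close to its limit of non-neighbors. A ham-sandwich argument arranges this.

**Theorem 4** *For all $2\le k\le n$, some graph on $n$ vertices has*
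$$\mu_k(G)\ge\Big(1-\frac5{2k+1}\Big)n-4k.$$

PROOF. We may assume $k\ge3$ and $n\ge4k$, as the bound is negative otherwise. Put $h=\lfloor(n-2k+2)/(2k+1)\rfloor$, so that $h\ge1$ and $h\ge n/(2k+1)-2$.

Construct $H$ from disjoint cliques $C_1,\dots,C_h$ of size $2k-2$, called *cells*. For each $i$, add a vertex $a_i$ joined to all of $C_i$. Divide the cells into $\lceil h/k\rceil$ groups of at most $k$ cells, and write each group as an array whose rows are its cells. For each column of each array, add a vertex joined to that column. The number of vertices used is
$$h(2k-1)+\lceil h/k\rceil(2k-2)\le h(2k+1)+2k-2\le n.$$
The remaining vertices are isolated in $H$. It suffices to show that no matrix $A$ of rank less than $(2k-4)h$ is separating.

The vectors that are supported on the cells and sum to zero on each cell form a space of dimension $(2k-3)h$. Its intersection $K$ with $\ker A$ has dimension at least $h+1$. For $d\in K$, let $f_i(d)$ be the average of the two middle entries of $d$ on $C_i$ in sorted order. The map $f:K\to\mathbb R^h$ is continuous and odd. By the Borsuk–Ulam theorem, $f(d)=0$ for some $d\ne0$.

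Scale $d$ so that $\|d\|_\infty=1$ and $d_u=-1$ for some $u$. Let $C_i$ be the cell of $u$, and let $b$ be the vertex added for its column. Form $Z$ from $a_i$, $b$, and the $k-1$ vertices of each cell with the smallest entries of $d$. Since $f(d)=0$, we have $d\le0$ on $Z$ and $d\ge0$ elsewhere. In particular $u\in Z$. It has $(k-2)+2=k$ $H$-neighbors in $Z$, so $Z$ is not a $k$-plex.

The vector $x=\mathbf 1_Z+d$ lies in $[0,1]^V$, sums to $k-1$ on each cell, and has $x_u=0$. A slice of the unit cube with integer coordinate sum is an integral polytope. Hence $x$ is a convex combination of incidence vectors of sets $S$ that consist of $a_i$, $b$, and $k-1$ vertices from each cell, with $u\notin S$.

Each such $S$ is a $k$-plex. A cell vertex other than $u$ is joined to at most one of $a_i$ and $b$, so it has at most $k-1$ $H$-neighbors in $S$. The vertex $a_i$ has exactly $k-1$, and $b$ has at most $k-1$ because $u\notin S$. Thus $x\in P_k(G)$ and $Ax=A\mathbf 1_Z$. $\square$

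### 4.2 An Upper Bound

The coefficient of $n$ in Theorem 4 tends to one as $k$ grows. The next result shows that it cannot be replaced by one for any fixed $k$.

**Theorem 5** *For $k\ge2$ and every graph on $n$ vertices, $\mu_k(G)\le(1-\frac1{4k^3})n+2$. The formulation obtained may have exponentially many continuous variables.*

PROOF. Take a maximal family $Y_1,\dots,Y_t$ of disjoint $(k+1)$-sets that are not $k$-plexes, and let $Y$ be their union.

Suppose first that $t>n/(4k^3)$. Let $d^i$ be supported on $Y_i$, with one entry $k+1$ and $k$ entries $-1$. Choose $A$ with kernel $\{\sum_i\tau_id^i:\sum_i\tau_i=0\}$, so that its rank is $n-t+1$. Suppose $x\in P_k(G)$ and $x-\mathbf 1_Z$ is a nonzero vector of this kernel. Then some $\tau_i>0$. Since $x\ge0$, the $k$ vertices at which $d^i$ is negative belong to $Z$. This gives $x(Y_i)\ge k+\tau_i$, violating the valid inequality $x(Y_i)\le k$. Hence $A$ is separating, and Lemma 1 gives the bound.

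Now suppose $t\le n/(4k^3)$. By maximality, $H-Y$ has maximum degree at most $k-1$. It therefore has an independent set $I$ with $|I|\ge(n-|Y|)/k$. Let the rows of $A$ be the linear forms
$$2kn\,x_u+x(N_H(u))\qquad u\notin I,\tag{5}$$
$$\sum_{v\in N_H(r)}v^jx_v\qquad r\in Y,\ j=0,\dots,2k-2.\tag{6}$$
Their number is
$$n-|I|+(2k-1)|Y|\le n-\frac nk+2k(k+1)t\le n-\frac n{4k}.$$

Let $x\in P_k(G)$ satisfy $Ax=A\mathbf 1_Z$. The form (5) is at most $2kn+k-1$ on $P_k(G)$. Hence each $u\in Z\setminus I$ has at most $k-1$ $H$-neighbors in $Z$. Equating the values of (5) at $x$ and $\mathbf 1_Z$ also gives $x_u\ge1-1/(2k)$ for these $u$.

If $Z$ is not a $k$-plex, then some $v\in Z\cap I$ has $k$ $H$-neighbors $u_1,\dots,u_k\in Z$. None of them is in $I$, and at least one, say $r$, is in $Y$. Since $|Z\cap N_H(r)|\le k-1$, Lemma 2 and (6) show that $x$ agrees with $\mathbf 1_Z$ on $N_H(r)$. So $x_v=1$, and
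$$x_v+x_{u_1}+\dots+x_{u_k}\ge k+\tfrac12.$$
This is impossible, because $\{v,u_1,\dots,u_k\}$ is not a $k$-plex. Thus $A$ is separating, and Lemma 1 completes the proof. $\square$

## 5 On the Maximum Clique Problem

For $k=1$, Theorem 3 is sharp to within one row. We show that an independent set of $G$ can be handled by a single row, and that one further row, shared by all these sets, detects every non-adjacent pair.

The shared row exploits the strict convexity of a sum of squares. This idea goes back to Behrend [1946] and was used for cliques by Abboud et al. [2014]. A related shared coordinate appears in the Minkowski sums of Fukuda and Weibel [2007]. Here the adjacencies of $G$ are encoded by raising selected tangent lines of the squares.

### 5.1 A Formulation with One Shared Row

**Theorem 6** *Let $V$ be partitioned into independent sets $V_1,\dots,V_m$ of $G$, where $m\ge1$, and a possibly empty clique $U$. Suppose there are vertices $r_i\in V_i$ such that $N_H(u)\subseteq\{r_1,\dots,r_m\}$ for all $u\in U$. Then the cliques of $G$ have a formulation with $m+1$ rows. It can be constructed from these data in polynomial time, and its entries are rationals with polynomially bounded numerators and denominators.*

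PROOF. Put $T=12n^6$. Give $r_i$ the label $a_{r_i}=T$, and give the other vertices $v\in V_i$ distinct labels $a_v\in\{1,\dots,n-1\}$. Define linear maps $q,\delta:\mathbb R^V\to\mathbb R^m$ by
$$q_i=\sum_{v\in V_i}a_vx_v,\qquad\delta_i=\frac1T\,x(U\cap N_H(r_i)).$$

Let $\Gamma\subset\mathbb Z^m$ consist of the vectors $e_i$, together with $e_i+ne_j$ and $e_i-ne_j$ for all ordered pairs $i\ne j$. Then $|\Gamma|\le2n^2$. The off-diagonal terms of $\sum gg^{\mathsf T}$ cancel, so
$$\sum_{g\in\Gamma}gg^{\mathsf T}=\kappa I_m,\qquad\kappa=1+2(m-1)(1+n^2)\le2n^3.\tag{7}$$

For $g=e_i+ne_j$, put
$$B_g=\{a_u+na_v:\ u\in V_i,\ v\in V_j,\ uv\notin E\}.$$
For the other $g\in\Gamma$, put $B_g=\emptyset$. Let $\beta_g$ be the indicator function of $B_g$. Let $D_g$ be the set of integers $g\cdot q(x)$ with $x$ binary. Each $q_i$ takes $O(n^2)$ values, so $D_g$ can be listed in polynomial time. Define the convex piecewise linear function
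$$\psi_g(t)=\max_{\tau\in D_g}\big(2\tau t-\tau^2+\beta_g(\tau)\big)=t^2+\max_{\tau\in D_g}\big(\beta_g(\tau)-(t-\tau)^2\big).\tag{8}$$
With continuous variables $t_g\in[-4nT,4nT]$, consider the system
$$\sum_{g\in\Gamma}t_g\,g=\kappa(q+\delta),\tag{9}$$
$$\sum_{g\in\Gamma}\psi_g(t_g)\le\kappa\sum_{v\notin U}a_v^2x_v+\frac12.\tag{10}$$

These $m+1$ rows can be made linear without adding rows, as is standard in separable programming. Introduce a variable $y_{g\ell}$ for each linear piece of $\psi_g$ on $[-4nT,4nT]$, bounded between zero and the length of the piece. Let $\sigma_{g\ell}$ be the slope of that piece. Replace $t_g$ by $-4nT+\sum_\ell y_{g\ell}$, and replace $\psi_g(t_g)$ by $\psi_g(-4nT)+\sum_\ell\sigma_{g\ell}y_{g\ell}$. By convexity, the minimum of the last expression for a given $t_g$ is $\psi_g(t_g)$. The resulting data have the asserted size.

It remains to show that (9)–(10) is solvable for $x=\mathbf 1_S$ exactly when $S$ is a clique.

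Suppose it is solvable. Taking $\tau=g\cdot q$ in (8), and using (7) and (9), gives
$$\sum_g\psi_g(t_g)\ge2\kappa\,q\cdot(q+\delta)-\kappa\|q\|^2+\sum_g\beta_g(g\cdot q).$$
Together with (10), this yields
$$\kappa\Big(\|q\|^2-\sum_{v\notin U}a_v^2x_v\Big)+2\kappa\,q\cdot\delta+\sum_g\beta_g(g\cdot q)\le\frac12.\tag{11}$$
All three terms are nonnegative, so none of them can reach one. This excludes each type of non-adjacent pair in turn.

1. If $S$ contained two vertices of some $V_i$, the first term would be at least $2$.
2. If $S$ contained $r_i$ and a non-neighbor of $r_i$ in $U$, then $q_i\delta_i\ge1$, and the second term would be at least $2$.
3. If $S$ contained non-adjacent $u\in V_i$ and $v\in V_j$ with $i\ne j$, then $q_i=a_u$ and $q_j=a_v$ by the first case. The vector $g=e_i+ne_j$ would contribute $1$ to the third term.

Hence $S$ is a clique.

Conversely, let $S$ be a clique and put $t_g=g\cdot(q+\delta)$. These values respect their bounds, and they satisfy (9) by (7). Each $q_i$ lies in $\Lambda=\{0,\dots,n-1,T\}$, and $\|q\|^2=\sum_{v\notin U}a_v^2x_v$.

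Since $T\ge n^2$, the map $(\lambda,\lambda')\mapsto\lambda+n\lambda'$ is injective on $\Lambda^2$. It follows that $g\cdot q\notin B_g$ for every $g$. Also,
$$|t_g-g\cdot q|=|g\cdot\delta|\le\eta:=2n^2/T<1.$$
Every $\tau\in B_g$ is an integer different from $g\cdot q$, so it is at distance at least $1-\eta$ from $t_g$. By (8), $\psi_g(t_g)\le t_g^2+2\eta$.

Finally, if $\delta_i>0$, then $r_i\notin S$, so $2q_i+\delta_i\le2n$. Using $\delta_i\le n/T$ and (7), we obtain
$$\sum_g\psi_g(t_g)-\kappa\|q\|^2\le\kappa\sum_i\delta_i(2q_i+\delta_i)+2\eta|\Gamma|\le\frac{4n^6+8n^4}T\le\frac12.$$
Thus (10) holds. $\square$

### 5.2 Consequences

**Theorem 7** *Every graph satisfies $\mu_1(G)\le\min\{\chi(G),\nu(\bar G)\}+1$, with a formulation of polynomial size and polynomially bounded coefficients. The formulation with at most $\nu(\bar G)+1$ rows has $O(n^2)$ variables and can be constructed in polynomial time. Consequently,*
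$$\lfloor n/2\rfloor\le\max_{|V(G)|=n}\mu_1(G)\le\lfloor n/2\rfloor+1.$$

PROOF. For the chromatic bound, apply Theorem 6 to the color classes, with $U=\emptyset$.

For the matching bound, we may assume that $H$ has an edge. Let $V_1,\dots,V_m$ be the pairs of a maximum matching of $H$, and let $U_0$ be the set of unmatched vertices. Then $U_0$ is a clique of $G$.

Suppose both vertices of a pair have $H$-neighbors in $U_0$. Since there is no augmenting path of length three, each has exactly one such neighbor, and it is the same vertex $w$. Add every vertex $w$ that arises in this way to one pair from which it arises. The enlarged sets are triangles of $H$, so they are independent in $G$. Let $U$ be what remains of $U_0$.

Now at most one vertex of each $V_i$ has an $H$-neighbor in $U$. Choose it as $r_i$, or choose $r_i$ arbitrarily if there is none. Theorem 6 applies. Since $|V_i|\le3$, each $D_g$ has at most $64$ elements, so there are $O(n^2)$ variables. The lower bound is Theorem 3 with $k=1$. $\square$

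In particular, $\omega_1(G)+1$ rows suffice for a perfect graph, and three suffice for a bipartite graph. The continuous variables are essential here. Let $G$ be $K_{h,h}$ minus a perfect matching $u_1v_1,\dots,u_hv_h$. For $i\ne j$,
$$\mathbf 1_{\{u_i,v_i\}}+\mathbf 1_{\{u_j,v_j\}}=\mathbf 1_{\{u_i,v_j\}}+\mathbf 1_{\{u_j,v_i\}}.$$
Both sets on the right are cliques, so no valid inequality in $x$ alone excludes two of the deleted pairs. Without auxiliary variables, this graph needs at least $n/2$ rows.

Theorem 7 also determines what additional binary variables can achieve when the coefficients stay small.

**Corollary 1** *If auxiliary binary variables are allowed as well, the cliques of every graph can be described with $O(n/\log n)$ rows, polynomially many variables, and polynomially bounded integer coefficients. For such coefficients, some graphs require $\Omega(n/\log n)$ rows.*

PROOF. Divide $V$ into $m=\lceil n/\lceil\log_2n\rceil\rceil$ blocks of size at most $\lceil\log_2n\rceil$. Let $G^*$ have a vertex for each nonempty clique contained in a block. Join two of these vertices if they come from different blocks and their union is a clique. Then $G^*$ has $O(n^2)$ vertices and is $m$-colorable.

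Describe the cliques of $G^*$ by $m+1$ rows, with binary variables $\xi_C$, using Theorem 6 with $U=\emptyset$. The coefficients in these rows are integers. Give the vertices of each block $W$ the weights $\pi_v=1,2,4,\dots$, and add the row
$$\sum_{v\in W}\pi_vx_v=\sum_{C\subseteq W}\pi(C)\,\xi_C.$$
At most one $C$ is selected in each block. By uniqueness of binary expansions, $x$ is the incidence vector of the union of the selected cliques. This gives $2m+1$ rows.

For the lower bound, take the graph of Theorem 3 with $k=1$ and $h=\lfloor n/2\rfloor$. Let the $x$-columns of a description form a matrix $A$ with $m'$ rows and integer entries of absolute value at most $\Delta$. If $(h\Delta+1)^{m'}<2^h$, then two distinct sets $S,S'\subseteq U$ have $A\mathbf 1_S=A\mathbf 1_{S'}$. Say $u_i\in S\setminus S'$. No choice of auxiliary variables can then distinguish the non-clique $S\cup\{v_i\}$ from the clique $S'\cup\{v_i\}$. Hence $m'\ge h/\log_2(h\Delta+1)$. $\square$

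## 6 Conclusion and Future Work

When continuous variables are allowed and their bounds are not counted, one constraint per vertex is not the most compact way to model a $k$-plex. For $k$-plex number $s\ge2k+1$, the worst case is $2s$ rows up to an absolute additive constant. In terms of the number of vertices, it is $\lfloor n/2\rfloor$ up to one row for cliques, while its coefficient of $n$ tends to one as $k$ grows.

Several questions remain. For fixed $k\ge2$ we have not determined this coefficient. For large $k$, the fraction of rows that can always be saved lies between the orders $k^{-3}$ and $k^{-1}$. We also do not know whether Theorem 5 holds with polynomially many variables, or whether $O(\omega_k(G))$ rows are attainable with polynomially bounded coefficients. Finally, it is open how strong the LP relaxation of a polynomial-size formulation with so few rows can be.
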